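\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\CE{\mathcal{E}}
\def\Var{\mathrm{Var}}

\begin{document}

\title[Phases of the Blume--Capel ferromagnet]{Translation invariant phases of the
Blume--Capel ferromagnet up to the mean field tricritical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zero field Blume--Capel model, whose spins $x\in\{-1,0,1\}$ have
single site weight $e^{-\beta x^2}$. On the complete graph its transition is of
first order exactly when $\beta>\log4$. We prove that if $\beta\le\log 4$ then,
for every summable, irreducible, translation invariant ferromagnetic pair
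interaction on $\Z^d$, each translation invariant Gibbs state is a mixture of the
plus and minus states. In the same range of $\beta$, the nearest neighbour model
in every dimension $d\ge3$ has a continuous phase transition. This answers a
question of Gunaratnam, Krachun and Panagiotis, who reached $\beta\le\log2$. No
constant larger than $\log4$ gives the first statement in all dimensions. Both
results also hold for every even, compactly supported single spin law with the
Lee--Yang property. The proof is a random current argument which needs no
representation of the spins by Ising spins.
\end{abstract}

\maketitle

\section{Introduction.}

A Metropolis chain \cite{Metropolis} with local moves is slow when its target has
several well separated peaks. Bassetti and Leisen \cite{BL}, building on the
equi-energy sampler of \cite{KZW}, add to the proposal some jumps along the orbits
of a symmetry group of the target. These jumps only join peaks which are images of
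one another. The method therefore raises a question about the target itself: are
all its phases related by symmetry?

The main example of \cite{BL} is, on the complete graph and up to a rescaling of
$K$, the ferromagnet
\begin{equation}\label{model}
\pi(x)\propto\exp\Big\{-\beta\sum_i x_i^2+K\sum_{\{i,j\}}J_{ij}x_ix_j\Big\},
\qquad x_i\in\{-1,0,1\}.
\end{equation}
This is the Blume--Emery--Griffiths model \cite{BEG} without biquadratic term,
also called the Blume--Capel model. A polynomial spectral gap is obtained in
\cite{BL} under the hypothesis that $R=\sum_i x_i^2$ has a unimodal law. On the
complete graph the phases can be computed, see \cite{EOT}. As $K$ grows the
transition is continuous if $\beta\le\log4$. If $\beta>\log 4$ it is of first
order, and a disordered phase coexists with the two ordered ones. The value
$\log 4$ is the \emph{mean field tricritical point}.

On $\Z^d$ the question is much harder. For the Ising model, Aizenman,
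Duminil-Copin and Sidoravicius \cite{ADS} proved that the nearest neighbour
transition is continuous for $d\ge3$. Bodineau \cite{Bodineau} and, for general
interactions, Raoufi \cite{Raoufi} proved that the translation invariant Gibbs
states are mixtures of the plus and minus states. See \cite{GPPS} for the
$\varphi^4$ model. The arguments of \cite{ADS,Raoufi,GPPS} rest on the switching
lemma for random currents \cite{Aizenman}, and they reach other spins by writing
them as limits of sums of ferromagnetically coupled Ising spins \cite{SG}.

For (\ref{model}) such a representation exists only if $\beta\le\log2$, because
beyond this value a single spin fails the Lee--Yang property. Gunaratnam, Krachun
and Panagiotis \cite[Theorem 1.2]{GKP} proved that the nearest neighbour
transition is continuous for $\beta\le\log2$ when $d\ge3$ and, by planar methods,
for $\beta\le\log4$ when $d=2$. (Their $\Delta$ is our $-\beta$.) They ask whether
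$\log 4$ can be reached in every dimension \cite[Remark 1.3]{GKP}.

Here we show that it can. More generally, for $\beta\le\log4$ and for every
summable, irreducible, translation invariant $J\ge0$ on $\Z^d$, we prove that at
every $K$ the plus and minus states are the only ergodic Gibbs states. In
particular $R$ concentrates around a single density, which is a macroscopic
lattice counterpart of the hypothesis of \cite{BL}. These statements form Theorem
\ref{main}. For each $\beta>\log4$ a further phase appears in high dimension, so
the mean field value is the exact threshold for this class of interactions. The
same method treats all even, compactly supported single spin laws with the
Lee--Yang property.

In place of a representation by Ising spins we use a random pairing of the current
edges at each site. This device comes from the analysis of Markov chains: it is
the \emph{windability} of McQuillan \cite{McQuillan}, developed by Huang, Lu and
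Zhang \cite{HLZ}. Superposing a plus and a free current and applying the argument
of Burton and Keane \cite{BK} is the idea of \cite{ADS}. The reduction to edges
which separate two infinite pieces follows \cite{Raoufi}, and partitions of the
edges at a site appear in \cite{GPPS}. Pairings, however, give only one direction
of the switching lemma. The main new step, Lemma \ref{path}, shows that this
direction is enough.

Section \ref{S:strategy} fixes the setting and outlines the argument, and Section
\ref{S:prel} recalls standard tools. A small computation in Section \ref{S:warm}
explains the constant $\log4$. Section \ref{S:general} contains the general
results, which Section \ref{S:BC} applies to (\ref{model}). The two appendices
contain the proofs.

\section{The general strategy}\label{S:strategy}

Let $\rho\ne\delta_0$ be an even probability on $[-1,1]$, with moments
$\rho_a=\int s^a\rho(ds)$. Any compact support reduces to this case by scaling.
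Throughout, $d\ge1$ and $J$ is \emph{admissible}, meaning that
\[
J_{ij}=J_{ji}=J_{0,j-i}\ge0,\qquad J_{ii}=0,\qquad |J|:=\sum_jJ_{0j}<\infty,
\]
and that the pairs with $J_{ij}>0$ form a connected graph on $\Z^d$. A set of
sites is called connected if it induces a connected subgraph of this graph. For a
pair $e=\{i,j\}$ write $J_e=J_{ij}$ and $x_e=x_ix_j$.

For $K\ge0$, a finite set $\Lambda$ and $\eta\in[-1,1]^{\Z^d}$ put
\[
\pi_\Lambda^\eta(dx)=\frac1{Z^\eta_\Lambda}\exp\Big\{K\sum_{e\subset\Lambda}J_ex_e
+K\sum_{i\in\Lambda,\,j\notin\Lambda}J_{ij}x_i\eta_j\Big\}
\prod_{i\in\Lambda}\rho(dx_i),
\]
with $x=\eta$ outside $\Lambda$. A probability $\mu$ is a \emph{Gibbs state} if
$\mu=\int\pi^\eta_\Lambda\,\mu(d\eta)$ for all finite $\Lambda$. The boundary
conditions $\eta\equiv1,-1,0$ give, as $\Lambda\uparrow\Z^d$, the plus, minus and
free states $\pi^+,\pi^-,\pi^0$. A subscript $K$ displays the coupling when
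needed. Set
\[
m(K)=\pi^+_K(x_0),\qquad K_c=\inf\{K:m(K)>0\}.
\]
The property we are after is
\begin{equation}\label{S}
\text{every translation invariant Gibbs state is a mixture of $\pi^+$ and $\pi^-$.}
\end{equation}

Let $\phi(h)=\int e^{hs}\rho(ds)$. The product $\phi(h)\phi(h')$ is a symmetric
power series in $h^2$ and $h'^2$. Hence, degree by degree, it has a unique
expansion
\begin{equation}\label{gamma}
\phi(h)\phi(h')=\sum_{r,c\ge0}\gamma(r,c)\frac{u^r}{r!}\frac{v^c}{c!},
\qquad u=\frac{h^2+h'^2}2,\quad v=hh',
\end{equation}
and $\gamma(r,c)=0$ for odd $c$.

\begin{definition}
The law $\rho$ has the \emph{pairing property} if all $\gamma(r,c)$ are
nonnegative, and $\gamma(r,c)>0$ whenever $c$ is even and $r+c\ge3$.
\end{definition}

By an argument of Lebowitz \cite{Lebowitz}, (\ref{S}) follows once $\pi^+$ and
$\pi^0$ are known to have the same energy. The pairing property turns
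$Z_\Lambda^+Z_\Lambda^0$ into a sum of nonnegative weights over graphs with red
and blue edges, one colour for each factor. Colours can be exchanged along any
cycle without changing the weight, so only the bridges of the graph contribute to
the difference of the energies. In a typical large box all bridges lie on one
path. If the energies were different, exchanging colours along a long piece of
this path would change the density of red edges. We show that this contradicts the
law of large numbers for the energy in $\pi^+$.

\section{Preliminaries}\label{S:prel}

The facts in this section are classical. A general reference is \cite{Georgii}.
For a multi-index $A$, the symbol $x^A$ denotes the corresponding monomial and
$|A|$ its degree.

\subsection{Ginibre's inequality}\label{ss:gin}
Consider two independent finite systems $x,x'$ on the same sites, with single spin
law $\rho$, couplings $J_e\ge|J'_e|$ and fields $h_i\ge|h'_i|$. Set $t=x+x'$ and
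$q=x-x'$. The joint exponent is a polynomial in $(t,q)$ with nonnegative
coefficients. The one site integral of $t^aq^b$ against $\rho\otimes\rho$ vanishes
unless $a$ and $b$ are both even. Expanding the exponential gives \cite{Ginibre}
\begin{equation}\label{gin}
E(t^Aq^B)\ge0,\qquad\text{and hence}\qquad E(x^A)\ge|E(x'^A)|.
\end{equation}

It follows that the moments of $\pi^+_\Lambda$ decrease with $\Lambda$, those of
$\pi^0_\Lambda$ increase with $\Lambda$, and both increase with $K$. Thus
$\pi^\pm$ and $\pi^0$ exist along any sequence $\Lambda\to\Z^d$ and are
translation invariant Gibbs states. The moments of $\pi^+_K$ are right continuous
in $K$, and those of $\pi_K^0$ are left continuous. The state $\pi^+$ maximizes
every moment among Gibbs states. So $\pi^\pm$ are extremal, and therefore ergodic.

\subsection{The pressure}\label{ss:pressure}
Along cubes, $|\Lambda|^{-1}\log Z_\Lambda^\eta$ converges, uniformly in $\eta$,
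to a convex function of $K$. Its subgradients at $K>0$ are the numbers
\[
\mathbf e(\mu)=\frac12\sum_jJ_{0j}\,\mu(x_0x_j),
\]
where $\mu$ runs over the translation invariant Gibbs states at $K$. With the
weights (\ref{model}) the limit $P(\beta,K)$ is jointly convex, and its
subgradients are the vectors $(-\mu(x_0^2),\mathbf e(\mu))$.

\subsection{The infrared bound}\label{ss:IR}
The \emph{nearest neighbour model} has $J_{ij}=1$ for $|i-j|=1$ and $J_{ij}=0$
otherwise. For this model let $d\ge3$, $\kappa=2dK>0$ and
$\omega(\theta)=d^{-1}\sum_{a=1}^d\cos\theta_a$. Let $d\theta$ be the uniform
probability on $[-\pi,\pi]^d$. Any limit $\mu$ of the model on tori of even side
is a translation invariant Gibbs state, and by \cite{FSS}
\begin{equation}\label{IR}
\mu(x_0x_j)=M^2+\int e^{\mathrm i\theta\cdot j}g(\theta)\,d\theta,
\qquad 0\le g\le\frac1{\kappa(1-\omega)},
\end{equation}
for a constant $M$ and a function $g$. The quantity
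\[
I_d=\int\frac{\omega^2}{1-\omega}\,d\theta=\int\frac{d\theta}{1-\omega}-1
\]
is the mean number of returns of the simple random walk to its starting point. It
is finite for $d\ge3$ and tends to $0$ as $d\to\infty$.

\section{A warming up computation}\label{S:warm}

The single spin law of (\ref{model}) is
\begin{equation}\label{rho}
\rho(0)=1-p,\qquad \rho(\pm1)=\frac p2,\qquad p=\frac{2}{2+e^{\beta}},
\end{equation}
so $\beta\le\log4$ means $p\ge1/3$. When two partition functions are expanded
together, a site met by $a$ red and $b$ blue edges receives the factor
$\rho_a\rho_b$. Suppose that $a+b=4$. The factor is $p$ if the four edges have the
same colour, and $p^2$ if there are two of each colour.

We try to write this factor as a sum over the three pairings of the edges. Give a
pairing the weight $w_0$ if neither pair mixes the colours, and $w_2$ if both do.
We need $3w_0=p$ and $w_0+2w_2=p^2$, that is
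\[
w_0=\frac p3,\qquad w_2=\frac{p(3p-1)}6 .
\]
The weights are nonnegative exactly when $\beta\le\log4$, and they do not change
when both members of a pair change colour.

The same number governs the complete graph. There the magnetization solves an
equation $m=F(\kappa m)$ with
\begin{equation}\label{F}
F(h)=\frac{\phi'(h)}{\phi(h)}=ph-w_2h^3+O(h^5),
\end{equation}
and the transition becomes of first order when the cubic coefficient turns
positive.

\section{Ferromagnets with the pairing property}\label{S:general}

Up to Theorem \ref{general} we assume that $\rho$ has the pairing property. The
case $K=0$ is trivial, so we take $K>0$ and absorb it into $J$. Fix a finite
$\Lambda$ and set $h_i=\sum_{j\notin\Lambda}J_{ij}$ for $i\in\Lambda$.

We build a graph $G$ in two stages. First, place $n_e$ labelled \emph{edges} over
each pair $e\subset\Lambda$ and $\ell_i$ labelled \emph{exits} at each site
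$i\in\Lambda$. An edge has one half-edge at each of its two sites, and an exit has
one half-edge at its site. The number $2k_i$ of half-edges at $i$ is required to
be even. Second, partition the half-edges at each site into \emph{nodes}. The
partition is either a pairing or, if $k_i\ge3$, a single block. The vertices of
$G$ are the nodes, together with one leaf at the free end of each exit. Every
vertex of $G$ other than a leaf has even degree.

A colouring $\chi$ makes each half-edge red or blue, and exits are always red. Put
\[
\alpha_k=\min\{\gamma(k-c,c): c\le k,\ c\text{ even}\}>0\quad(k\ge3),
\qquad \alpha_0=\alpha_1=\alpha_2=0 .
\]
A site with an odd number of red half-edges has weight $w_i=0$. Otherwise, with
$k=k_i$,
\[
w_i=\begin{cases}
\gamma(k-c,c)-\alpha_k&\text{for a pairing with $c$ pairs of mixed colour,}\\
(2k-1)!!\,\alpha_k&\text{for a single block.}
\end{cases}
\]
Finally let
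\[
w(G,\chi)=\frac1{Z_\Lambda^+Z_\Lambda^0}\prod_e\frac{J_e^{n_e}}{n_e!}
\prod_i\frac{h_i^{\ell_i}}{\ell_i!}\prod_iw_i\ \ge0 .
\]
To \emph{switch} a half-edge is to change its colour. By construction,
\begin{equation}\label{switch}
\text{switching an even number of half-edges in each node preserves $w$.}
\end{equation}

For a set $\CE$ of pairs in $\Lambda$ write
\[
H=\sum_{e\in\CE}J_ex_e,\qquad J_\CE=\sum_{e\in\CE}J_e .
\]

\begin{lemma}\label{marked}
Fix pairs $e_1,\dots,e_r\subset\Lambda$, with $r\ge0$ and repetitions allowed, and
prescribe a colour for both ends of each. Let $x^A$ and $x^B$ be the products of
the spins at the red and at the blue ends. Then for real $z$
\begin{equation}\label{markedeq}
\sum w(G,\chi)\,z^{N}=J_{e_1}\cdots J_{e_r}\;
\pi_\Lambda^+\big(x^Ae^{(z-1)H}\big)\;\pi_\Lambda^0(x^B).
\end{equation}
The sum runs over all $G$, all choices of distinct marked edges over
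$e_1,\dots,e_r$, and all $\chi$ in which the marked edges are coloured as
prescribed and every other edge has a single colour. Here $N$ is the number of
unmarked red edges over $\CE$.
\end{lemma}

Taking $r=0$ and $z=1$, we see that $w$ is a probability on the pairs $(G,\chi)$
in which each edge has a single colour. Call it $\PP_\Lambda$, with expectation
$\EE_\Lambda$. For an edge $f$ write $\chi(f)=1$ if it is red and $\chi(f)=-1$ if
it is blue.

A path of $G$ may change colour at a mixed pair. So, unlike the Ising case, two
blue marked ends need not be connected in $G$, and correlations give no evident
lower bound on connection probabilities. We shall only use upper bounds.

A \emph{bridge} is an edge which lies on no cycle of $G$. Define
\[
D=\sum_{f\text{ a bridge over }\CE}\chi(f).
\]

\begin{lemma}\label{mean}
$\EE_\Lambda D=\pi_\Lambda^+(H)-\pi^0_\Lambda(H)$ and
$\EE_\Lambda D^2\le4J_\CE^2+2J_\CE$.
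\end{lemma}

For $U\subset\Lambda$, delete from $G$ the nodes at the sites of $U$. Let $b(U)$
be the number of remaining components which contain a leaf and were adjacent to a
deleted node. Write $\Lambda_L=[-L,L]^d\cap\Z^d$.

\begin{lemma}\label{few}
Let $U$ be finite and connected, with at least two sites. For large $L$ there are
translates $U_L\subset\Lambda_{L/2}$ of $U$ such that
$\PP_{\Lambda_L}(b(U_L)\ge3)\to0$ as $L\to\infty$.
\end{lemma}

The central estimate is the next one.

\begin{lemma}\label{path}
If all the pairs of $\CE$ are contained in $U\subset\Lambda$, then
\[
\EE_\Lambda\big[D^4;\,b(U)\le2\big]\le
256\Big(1+16J_\CE^2\big(\Var_{\pi_\Lambda^+}(H)+J_\CE\big)\Big).
\]
\end{lemma}

Together, the last three lemmas give

\begin{proposition}\label{energy}
$\pi^+(x_e)=\pi^0(x_e)$ whenever $J_e>0$.
\end{proposition}

From this we obtain the main result of the section.

\begin{theorem}\label{general}
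Let $\rho$ be an even probability on $[-1,1]$ with the pairing property. Then
{\rm(\ref{S})} holds for every $d\ge1$, every admissible $J$ and every $K\ge0$.
\end{theorem}

The consequences for the magnetization use only (\ref{S}).

\begin{proposition}\label{cont}
Let $\rho\neq\delta_0$ be any even probability on $[-1,1]$, let $J$ be admissible,
and suppose that {\rm(\ref{S})} holds for all $K\ge0$. Then $m$ is continuous at
every $K\ne K_c$. For the nearest neighbour model with $d\ge3$ one has
$K_c<\infty$ and $m(K_c)=0$, and $m$ is continuous on $[0,\infty)$.
\end{proposition}

Recall that $\rho$ has the Lee--Yang property if all zeros of $\phi$ are purely
imaginary. Theorem \ref{general} and Proposition \ref{cont} apply to all such
laws, because of

\begin{lemma}\label{LY}
Let $\rho\ne\delta_0$ be an even probability on $[-1,1]$. If every zero of $\phi$
makes an angle smaller than $\pi/8$ with the imaginary axis, then $\rho$ has the
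pairing property.
\end{lemma}

\section{The Blume--Capel model on $\Z^d$}\label{S:BC}

We return to the law (\ref{rho}). The zeros of $\phi$ solve $\cosh h=-e^\beta/2$,
and they leave the imaginary axis when $\beta>\log2$. The pairing property lasts
longer, since the constraint found in Section \ref{S:warm} is the only one.

\begin{lemma}\label{BCpair}
The law {\rm(\ref{rho})} has the pairing property if and only if $\beta\le\log4$.
\end{lemma}

We can now state the main result of the paper. Let
$R_\Lambda=\sum_{i\in\Lambda}x_i^2$.

\begin{theorem}\label{main}
Consider the model {\rm(\ref{model})} on $\Z^d$, $d\ge1$, with an admissible $J$
and $\beta\le\log4$.
\begin{enumerate}[\rm(i)]
\item For every $K\ge0$, each translation invariant Gibbs state is a mixture of
$\pi^+$ and $\pi^-$.
\item For every $K>0$ the pressure is differentiable at $(\beta,K)$. For each
$\epsilon>0$ there is $c>0$ such that, for all large cubes $\Lambda$ and all
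$\eta$,
\[
\pi_\Lambda^\eta\Big(\Big|\frac{R_\Lambda}{|\Lambda|}-\pi^+(x_0^2)\Big|>\epsilon\Big)
\le e^{-c|\Lambda|}.
\]
\item The magnetization $m$ is continuous at every $K\ne K_c$. For the nearest
neighbour model with $d\ge3$ it is continuous at $K_c$ too, and $m(K_c)=0$.
\end{enumerate}
\end{theorem}

The constant cannot be raised. This is an instance of the mean field bounds of
Biskup and Chayes \cite{BC}, and we include a short proof based on their idea.

\begin{proposition}\label{sharp}
For every $\beta>\log4$ there is $d_0$ such that, for all $d\ge d_0$, the nearest
neighbour model {\rm(\ref{model})} violates {\rm(\ref{S})} at some $K$.
\end{proposition}

Thus (\ref{S}) holds for all $d$, $J$ and $K$ if and only if $\beta\le\log4$. In a
fixed dimension the tricritical point is not determined by our results, and the
numerical value for $d=2$ quoted in \cite{GKP} is larger than $\log 4$. Theorem
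\ref{main} says nothing about states which are not translation invariant. It shows
that the spin flip relates all the ergodic phases, as the jumps of \cite{BL}
require, but it does not by itself bound a spectral gap.

\appendix

\section{Bridges and leaves of a finite graph}

Let $G$ be a finite multigraph in which each vertex is a leaf or has even degree.
For a set $W$ of vertices which are not leaves, a \emph{branch} of $W$ is a
component of $G-W$ which contains a leaf of $G$ and is adjacent to $W$. Part (ii)
below is the counting argument of \cite{BK}.

\begin{lemma}\label{graph}
{\rm(i)} If $W$ has at most two branches, the bridges with both ends in $W$ lie on
one simple path.

{\rm(ii)} Let $W_1,\dots,W_s$ be disjoint, and suppose that each induces a
connected subgraph and has at least three branches. Then $G$ has at least $s$
leaves.
\end{lemma}

\begin{proof}
(i) Let $f$ be such a bridge. On each of its two sides the sum of the degrees in
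$G$ is odd, so each side contains a leaf. Walk from this leaf towards $f$ until
$W$ is first met. This shows that the leaf belongs to a branch. The branch is
connected and does not contain $f$, so it lies on one side of $f$. Hence there are
exactly two branches, and $f$ separates them. A simple path from one branch to the
other then contains every such $f$.

(ii) Contract each $W_a$ to a vertex $y_a$. For $b\ne a$ the connected set $W_b$
lies within one component of $G-W_a$, so $y_a$ still has at least three branches.
Take a spanning tree of each component, and keep only the union of its paths
between leaves of $G$. In the resulting forest each $y_a$ has degree at least
three, and each vertex of degree one is a leaf of $G$. A finite forest has at
least as many vertices of degree one as vertices of degree three or more.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{marked}]
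Consider a site with $a$ red and $b$ blue half-edges, $a+b=2k$. We claim that
\begin{equation}\label{site}
\sum_{\text{partitions}}w_i=\rho_a\rho_b .
\end{equation}
Both sides vanish if $a$ is odd, so let $a$ be even. Apply to (\ref{gamma}) one
derivative $\partial_h$ for each red half-edge and one derivative $\partial_{h'}$
for each blue one, and evaluate at the origin. The left side gives $\rho_a\rho_b$.
On the right only the terms with $r+c=k$ survive, and each quadratic factor must
receive two derivatives. A factor $u$ gives $1$ if these have the same colour and
$0$ otherwise, and a factor $v$ does the opposite. So $u^rv^c/(r!\,c!)$ gives the
number of pairings with exactly $c$ mixed pairs. Therefore $\rho_a\rho_b$ is the
sum of $\gamma(k-c,c)$ over all $(2k-1)!!$ pairings. Moving the amount $\alpha_k$
from each pairing to the single block proves (\ref{site}).

Put $z_e=z$ for $e\in\CE$ and $z_e=1$ otherwise. The product of the two
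expectations in (\ref{markedeq}), multiplied by $Z^+_\Lambda Z^0_\Lambda$, is
\[
\iint x^Ax'^B\prod_e\sum_{n\ge0}\frac{J_e^n}{n!}(z_ex_e+x'_e)^n
\prod_i\sum_{\ell\ge0}\frac{(h_ix_i)^\ell}{\ell!}\prod_i\rho(dx_i)\rho(dx'_i).
\]
All series converge absolutely. Write $(z_ex_e+x_e')^n$ as a sum over the
colourings of $n$ unmarked edges and integrate. Each site gives $\rho_a\rho_b$,
where $a$ and $b$ also count the marked ends. This vanishes if $a+b$ is odd, and
otherwise we expand it by (\ref{site}). If $s$ marked edges lie over $e$, then
\[
J_e^s\,\frac{J_e^n}{n!}=\frac{J_e^{n+s}}{(n+s)!}\cdot\frac{(n+s)!}{n!},
\]
and the last factor counts the choices of their labels. This proves
(\ref{markedeq}).
\end{proof}

Let $n_\CE=\sum_{e\in\CE}n_e$. Since $|x_i|\le1$, formula (\ref{markedeq}) with
$z=1$ and $r=1,2$ gives the first two bounds in
\begin{equation}\label{moments}
\EE_\Lambda n_e\le2J_e,\qquad \EE_\Lambda[n_\CE(n_\CE-1)]\le4J_\CE^2,\qquad
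\EE_\Lambda\ell_i=h_i\,\pi_\Lambda^+(x_i)\le h_i .
\end{equation}
The third follows by differentiating the same expansion with respect to $h_i$.

\begin{proof}[Proof of Lemma \ref{mean}]
Given $G$, switch a uniformly chosen subgraph with all degrees even. Such a
subgraph contains no exit and no bridge, and it contains any other given edge with
probability $1/2$. By (\ref{switch}) this operation preserves $\PP_\Lambda$. For
any set $T$ of edges, the average over this operation satisfies
\begin{equation}\label{average}
\text{average of }\sum_{f\in T}\chi(f)\ =\sum_{f\in T\text{ a bridge}}\chi(f).
\end{equation}
So $\EE_\Lambda D$ is the mean number of red edges over $\CE$ minus the mean
number of blue ones. By (\ref{markedeq}) with $r=1$ and $z=1$ this equals
$\pi_\Lambda^+(H)-\pi_\Lambda^0(H)$. The second claim follows from $|D|\le n_\CE$
and (\ref{moments}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{few}]
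Call a translate $U'\subset\Lambda$ of $U$ \emph{branching} if $b(U')\ge3$ and the
nodes at $U'$ induce a connected subgraph of $G$. We first show that for every
$r\ge1$
\begin{equation}\label{fuse}
\PP_\Lambda(b(U')\ge3)\le\frac{2|J|\,|U|}{r}+C_r\,\PP_\Lambda(U'\text{ is branching}),
\end{equation}
where $C_r$ depends neither on $\Lambda$ nor on the translate.

By (\ref{moments}) and Markov's inequality, the first term bounds the probability
that some site of $U'$ has more than $r$ half-edges. Take any other configuration
of positive weight with $b(U')\ge3$. Fix a spanning tree of $U$ made of pairs with
$J_e>0$, and translate it to $U'$. Add six red edges, with the highest labels,
over each pair of the tree, and make each site of $U'$ a single block. This is
allowed, since these sites now have at least six half-edges. Their numbers of red
half-edges remain even. The value of $b(U')$ is unchanged, so $U'$ is now
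branching.

The configurations with a given image differ only in their partitions at $U'$. By
(\ref{site}), the sum of $\prod_{i\in U'}w_i$ over these partitions is at most
$1$. In the image each site of $U'$ has weight at least
$\min\{\alpha_k:3\le k\le r+3|U|\}>0$. For each pair of the tree, the factor
$J_e^{n_e}/n_e!$ has been multiplied by at least $(J_e/(r+6))^6$. All other
factors are unchanged. This proves (\ref{fuse}).

For large $L$ the box $\Lambda_{L/2}$ contains at least $cL^d$ disjoint translates
of $U$, with $c=c(U)>0$. By Lemma \ref{graph}(ii) and (\ref{moments}), the mean
number of branching ones under $\PP_{\Lambda_L}$ is at most
$\sum_{i\in\Lambda_L}h_i$. This sum is $o(L^d)$ because $J$ is summable. So one of
the translates, $U_L$, is branching with probability $o(1)$. In (\ref{fuse}) let
$L\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{path}]
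Put $\bar H=\pi_\Lambda^+(H)$ and $V=\Var_{\pi_\Lambda^+}(H)+J_\CE$. Take $r=2$ in
(\ref{markedeq}) and apply $(z\partial_z-\bar H)^2$ at $z=1$. For any prescribed
colours of the four marked ends we get
\begin{equation}\label{second}
\begin{split}
\sum w(G,\chi)(N-\bar H)^2
&=J_{e_1}J_{e_2}\,\pi_\Lambda^+\big(x^A[(H-\bar H)^2+H]\big)\,\pi_\Lambda^0(x^B)\\
&\le J_{e_1}J_{e_2}V .
\end{split}
\end{equation}
All the terms on the left are nonnegative.

Let $(f,f')$ be an ordered pair of distinct edges over $\CE$ in the same component
of $G$. By a rule which does not depend on $\chi$, choose a shortest path from the
set of endpoints of $f$ to that of $f'$. It may have length zero, and it uses
neither $f$ nor $f'$ nor any exit. Let $S(f,f')$ be the sum of $\chi$ over the
edges of this path which lie over $\CE$. Let $\bar S(f,f')$ be the same sum
restricted to bridges.

Mark $f$ and $f'$. Switch the path, the half-edge of $f$ at its first node, and
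the half-edge of $f'$ at its last node. For fixed $(G,f,f')$ this map is
injective, and by (\ref{switch}) it preserves $w$. If $N$ and $N'$ count the
unmarked red edges over $\CE$ before and after switching, then $S(f,f')=N-N'$.
Hence
\[
S(f,f')^2\le2(N-\bar H)^2+2(N'-\bar H)^2 .
\]
Before switching, each marked edge has one colour, which leaves four prescriptions
for the marked ends. After switching, each has two colours, which leaves four
others. Apply (\ref{second}) to these eight prescriptions and sum over
$e_1,e_2\in\CE$. With (\ref{average}) and Jensen's inequality we obtain
\begin{equation}\label{Sbound}
\EE_\Lambda\sum_{(f,f')}\bar S(f,f')^2\le\EE_\Lambda\sum_{(f,f')}S(f,f')^2
\le16J_\CE^2V .
\end{equation}

Now suppose that $b(U)\le2$ and $|D|\ge4$. By Lemma \ref{graph}(i) the bridges
over $\CE$ lie on one simple path. List them in order as $f_1,\dots,f_n$, and note
that $n\ge|D|$. For $i<j$, a bridge $f_l$ belongs to the path chosen for
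$(f_i,f_j)$ exactly when it separates $f_i$ from $f_j$, that is when $i<l<j$. So
\[
\bar S(f_i,f_j)=\sum_{i<l<j}\chi(f_l).
\]
Let $s=\lfloor|D|/4\rfloor\ge|D|/8$. If $i\le s$ and $j>n-s$, this sum omits at
most $2s$ terms of $D$, and therefore $|\bar S(f_i,f_j)|\ge|D|/2$. These $s^2$
pairs contribute at least $D^4/256$ to $\sum\bar S^2$. Including the case $|D|<4$,
we have $D^4\le256(1+\sum\bar S^2)$ whenever $b(U)\le2$. Now use (\ref{Sbound}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{energy}]
Let $Q$ be a cube, let $\CE=\{e+y:y\in Q\}$, and let $U$ be a finite connected set
containing these pairs. Take $U_L$ from Lemma \ref{few} and translate $\CE$ along
with $U$. By Lemma \ref{mean} and the Cauchy--Schwarz inequality,
\[
\EE_{\Lambda_L}\big[|D|;\,b(U_L)\ge3\big]\to0 .
\]
On the complementary event use Lemma \ref{path} and H\"older's inequality. Seen
from $U_L$, the boxes $\Lambda_L$ exhaust $\Z^d$. In the limit Lemma \ref{mean}
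therefore gives
\[
|Q|\,J_e\,|\pi^+(x_e)-\pi^0(x_e)|\le
4\Big(1+16|Q|^2J_e^2\big(\Var_{\pi^+}(H)+|Q|J_e\big)\Big)^{1/4}.
\]
Since $\pi^+$ is ergodic, $\Var_{\pi^+}(H)=o(|Q|^2)$ as $Q\uparrow\Z^d$. The right
side is then $o(|Q|)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
If $\rho$ is carried by two points, the model is the Ising model and the statement
is the main theorem of \cite{Raoufi}. So assume that $|s|$ is not constant under
$\rho$. We adapt the argument of \cite{Lebowitz}.

Let $\mu$ be a translation invariant Gibbs state at $K>0$. Convexity of the
pressure gives $\mathbf e(\pi^0_{K'})\le\mathbf e(\mu)$ for $0<K'<K$. Let
$K'\uparrow K$. By left continuity and Proposition \ref{energy},
$\mathbf e(\pi^+)=\mathbf e(\pi^0)\le\mathbf e(\mu)$. But
$\mu(x_e)\le\pi^+(x_e)$ for all $e$, so
\begin{equation}\label{equal}
\mu(x_e)=\pi^+(x_e)\qquad\text{whenever }J_e>0 .
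\end{equation}

Absorb $K$ into $J$. Fix a pair $\{i,j\}$ with $J_{ij}>0$ and a finite connected
set $U$ containing it. Let $\nu$ be a Gibbs state, or a measure
$\pi_\Lambda^\eta$ with $\Lambda\supset U$. Under $\nu$ the spins in $U$ have
density $\exp\{\sum_{e\subset U}J_ex_e\}\Psi_\nu(x)$ with respect to
$\rho^{\otimes U}$, where
\[
\Psi_\nu(x)=\int\frac1{Z_U^y}\exp\Big\{\sum_{k\in U,\,l\notin U}J_{kl}x_ky_l\Big\}
\,\nu(dy).
\]
This is an entire function of $x$, whose Taylor coefficients are linear and weakly
continuous in $\nu$.

For $\nu=\pi_\Lambda^\eta$, the function $\Psi_\nu$ is proportional to the
integral, over the spins in $\Lambda\setminus U$, of the Boltzmann weight with the
pairs inside $U$ left out. The expansion of Subsection \ref{ss:gin} then shows
that $\Psi_{\pi_\Lambda^+}(x)\Psi_{\pi_\Lambda^\eta}(x')$ has nonnegative Taylor
coefficients in $t=x+x'$ and $q=x-x'$. Integrating $\eta$ against $\mu$ and
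letting $\Lambda\uparrow\Z^d$, we get
\[
\Psi_{\pi^+}(x)\Psi_\mu(x')=\sum_{A',B'}g(A',B')\,t^{A'}q^{B'},\qquad g\ge0 .
\]
Hence, under $\pi^+\otimes\mu$ and for $A,B$ supported in $U$,
\begin{equation}\label{tq}
E(t^Aq^B)=\sum_{A',B'}g(A',B')\,T(A+A',B+B'),
\end{equation}
where
\[
T(A,B)=\iint t^Aq^B\exp\Big\{\frac12\sum_{e\subset U}J_e(t_e+q_e)\Big\}
\prod_{k\in U}\rho(dx_k)\rho(dx'_k).
\]

By symmetry $T(A,B)=0$ unless $|A|$ and $|B|$ are both even. If they are both
even, then $T(A,B)>0$. Indeed, all terms in the expansion of the exponential are
nonnegative. Since $U$ is connected, in some term all exponents at all sites are
even. That term is positive, because $t_kq_k=x_k^2-x_k'^2$ is nonzero with
positive probability.

By (\ref{equal}), $E(t_iq_j+q_it_j)=2E(x_ix_j-x'_ix'_j)=0$. So (\ref{tq}) forces
$g(A',B')=0$ whenever $|A'|$ and $|B'|$ are both odd. Using (\ref{tq}) again,
$E(t^Aq^B)=0$ whenever $|A|$ and $|B|$ are both odd. If $|C|$ is even, $x^C-x'^C$
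is a linear combination of such monomials. As $U$ can be arbitrarily large, $\mu$
and $\pi^+$ have the same moments of even degree.

Thus the sum of $\mu$ and its image under $x\mapsto-x$ is $\pi^++\pi^-$. In
particular $\mu$ has a translation invariant density with respect to
$\pi^++\pi^-$. Since $\pi^+$ and $\pi^-$ are ergodic, $\mu$ is a mixture of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cont}]
The function $m$ is nondecreasing and right continuous, and it vanishes at $0$ and
below $K_c$. For $K>0$ the limit $\nu$ of $\pi^+_{K'}$ as $K'\uparrow K$ exists by
monotonicity of the moments. It is a translation invariant Gibbs state at $K$, so
\[
\nu=a\pi_K^++(1-a)\pi_K^-\qquad\text{for some }a\in[0,1].
\]

Suppose that $K>K_c$, and fix $K_0\in(K_c,K)$. Inequality (\ref{gin}) passes to
the limit and holds under $\nu\otimes\pi^+_{K_0}$. Apply it to an odd power $n$ of
the average of $q$ over a large cube. By ergodicity,
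\[
a\big(m(K)-m(K_0)\big)^n-(1-a)\big(m(K)+m(K_0)\big)^n\ge0 .
\]
Since $m(K)\ge m(K_0)>0$, letting $n\to\infty$ gives $a=1$. So $m$ is left
continuous at $K$.

Now consider the nearest neighbour model with $d\ge3$. By (\ref{S}), the state in
(\ref{IR}) has the same two point function as $\pi^+$. Averaging over $j$ and
using ergodicity gives $M^2=m(K)^2$. So for finitely supported real $f$, with
$\hat f(\theta)=\sum_jf_je^{\mathrm i\theta\cdot j}$,
\begin{equation}\label{IRplus}
\Var_{\pi^+_K}\Big(\sum_jf_jx_j\Big)\le\frac1\kappa\int\frac{|\hat f|^2}{1-\omega}
\,d\theta .
\end{equation}
Since $\pi_K^+(x_0^2)\ge\rho_2$, taking for $f$ the indicator of the origin gives
\begin{equation}\label{lower}
m(K)^2\ge\rho_2-\frac{1+I_d}\kappa ,
\end{equation}
and hence $K_c<\infty$.

If $K_c=0$ there is nothing left to prove. Otherwise let $f$ be uniform on a cube
$Q$, put $X=\sum_jf_jx_j$, and let $K\uparrow K_c$ in (\ref{IRplus}). As $m=0$
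below $K_c$, the state $\nu$ at $K_c$ satisfies
\[
m(K_c)^2\le\pi_{K_c}^+(X^2)=\nu(X^2)\le\frac1{2dK_c}\int\frac{|\hat f|^2}{1-\omega}
\,d\theta .
\]
By dominated convergence the right side tends to $0$ as $Q\uparrow\Z^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LY}]
The function $\phi$ is even, entire and of exponential type, and it is not a
polynomial. Hadamard's theorem, in the variable $h^2$, gives
$\phi(h)=\prod_j(1+\lambda_jh^2)$ with infinitely many nonzero $\lambda_j$ and
$\sum_j|\lambda_j|<\infty$. The hypothesis says that $|\arg\lambda_j|<\pi/4$. A
real $\lambda$ contributes to $\phi(h)\phi(h')$ the factor
$1+2\lambda u+\lambda^2v^2$. A conjugate pair contributes
\[
1+4(\mathrm{Re}\,\lambda)u+2(\mathrm{Re}\,\lambda^2)v^2+4|\lambda|^2u^2
+4|\lambda|^2(\mathrm{Re}\,\lambda)uv^2+|\lambda|^4v^4 .
\]
In both cases all coefficients are nonnegative, and those of $1$, $u$ and $v^2$
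are positive. There are infinitely many factors, so $\gamma(r,c)>0$ for all $r$
and all even $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{BCpair}]
Here
\[
\phi(h)\phi(h')=(1-p)^2+p(1-p)(\cosh h+\cosh h')+p^2\cosh h\cosh h' .
\]
Since $(h\pm h')^2=2(u\pm v)$, the part of degree $2k\ge2$ is
\[
\frac{1}{(2k)!}\Big\{p(1-p)(h^{2k}+h'^{2k})
+p^2\,2^{k-1}\big[(u+v)^k+(u-v)^k\big]\Big\}.
\]
Waring's formula reads
\[
h^{2k}+h'^{2k}=\sum_{0\le j\le k/2}(-1)^j\frac k{k-j}\binom{k-j}j(2u)^{k-2j}v^{2j}.
\]
Comparing coefficients, we find
\[
(2k-1)!!\,\gamma(k-2j,2j)=p^2+(-1)^jp(1-p)a_j,\qquad
a_j=\frac{(2j)!\,(k-j-1)!}{4^j\,j!\,(k-1)!}.
\]
(The numbers $a_j$ also occur in the treatment of edge covers in
\cite[Lemma 14]{HLZ}.) For even $j$ the right side is positive. Next,
$a_1=1/(2k-2)$, and $a_{j+1}/a_j=(2j+1)/(2k-2j-2)<1$ when $2j+2\le k$. So for odd
$j$ the right side is at least
\[
p^2-\frac{p(1-p)}{2k-2}=\frac{p\,\big((2k-1)p-1\big)}{2k-2},
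\]
with equality at $j=1$. If $p\ge1/3$ this is nonnegative for $k=2$ and positive
for $k\ge3$. If $p<1/3$ then $\gamma(0,2)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{BCpair} and Theorem \ref{general} give (i), and then Proposition
\ref{cont} gives (iii). By (i), all translation invariant Gibbs states have the
same values of $\mu(x_0^2)$ and $\mathbf e(\mu)$. So $P$ has a single subgradient
at $(\beta,K)$ and is differentiable there, with
$\partial_\beta P=-\pi^+(x_0^2)$. Uniformly in $\eta$,
\[
|\Lambda|^{-1}\log\pi_\Lambda^\eta(e^{\lambda R_\Lambda})\to
P(\beta-\lambda,K)-P(\beta,K).
\]
The limit is $\lambda\pi^+(x_0^2)+o(\lambda)$ as $\lambda\to0$. Markov's
inequality, with a small $\lambda$ of either sign, completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
The function $F$ in (\ref{F}) is strictly increasing and $1$-Lipschitz, because
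$F'$ is the variance of a nondegenerate law on $[-1,1]$. Since $p<1/3$, the ratio
$F(h)/h$ is strictly increasing for small $h>0$. Choose $0<y_1<y_2$ so small that
the numbers $m_a=F(y_a)$ satisfy
\begin{equation}\label{order}
m_1<m_2<\sqrt{p/2},\qquad y_1/m_1>y_2/m_2 .
\end{equation}

Suppose that for infinitely many $d\ge3$ property (\ref{S}) holds at every $K$.
For these $d$, Proposition \ref{cont} shows that $m$ is continuous, and
(\ref{IRplus}) and (\ref{lower}) hold with $\rho_2=p$. So $m$ takes the values
$m_1$ and $m_2$ at couplings for which $\kappa=2dK$ has values
\[
0<\kappa_1<\kappa_2\le2(1+I_d)/p .
\]
Let $Y$ be the average of the $2d$ spins adjacent to the origin. The Gibbs
property gives $m=\pi^+(F(\kappa Y))$. Moreover $\pi^+(Y)=m$, and
$\Var_{\pi^+}(Y)\le I_d/\kappa$ by (\ref{IRplus}). Therefore
\[
|F(y_a)-F(\kappa_am_a)|=|m_a-F(\kappa_am_a)|\le\sqrt{\kappa_aI_d}\to0
\]
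as $d\to\infty$. Hence $\kappa_a\to y_a/m_a$ for $a=1,2$. This contradicts
(\ref{order}), because $\kappa_1<\kappa_2$.
\end{proof}

\end{document}
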